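# Lower Bounds for Proxy Losses in Data-Driven Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for learned low-rank approximation are proved by replacing the loss with a *proxy* and bounding the Goldberg–Jerrum complexity of that proxy. In this way, Sakaue and Oki (AISTATS 2023) obtained an $\tilde O(nsk)$ bound for rank-$k$ approximation of $n\times d$ matrices, using an $m\times n$ sketch with $s$ non-zeros per column. We determine how far this analysis can be improved.

1. Their bound on the power-method proxy is tight. Its pseudo-dimension is $\Omega(nsk\log(d/k))$ already for $m=k+1$, and this holds with a polynomial margin. More generally, *every* family $\mathcal F$ of coordinate starting blocks forces dimension $\Omega(ns\log|\mathcal F|)$, for any number of power iterations.
2. Over *all* $\varepsilon$-accurate proxies, the best bound the framework can give for $m\ge2k$ is $\Theta(ns\min\{k\log(m/k),\,\log m+\log\log(1/\varepsilon)\})$. Thus no choice of proxy removes the factor $k$ uniformly in $\varepsilon$.

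## 1 INTRODUCTION

Sketching algorithms for low-rank approximation (LRA) compress a matrix $A\in\mathbb R^{n\times d}$ to $SA\in\mathbb R^{m\times d}$ and seek a rank-$k$ approximation within the row space of $SA$. Indyk et al. (2019) proposed learning the sparse matrix $S$ from past inputs. The number of inputs needed is controlled by the fat shattering dimension of the resulting loss class $\mathcal L$.

Bartlett et al. (2022) bounded this dimension in two steps:
$$
\mathrm{fatdim}_\varepsilon(\mathcal L)\le\mathrm{pdim}(\hat{\mathcal L}_\varepsilon)=O(ns\log(p\Delta)).\tag{1}
$$
Here $\hat{\mathcal L}_\varepsilon$ is a class of proxy losses, which run the power method from all $\binom dk$ blocks of coordinate vectors and keep the best result. The numbers $\Delta$ and $p$ are the degree and predicate complexity of a Goldberg–Jerrum (GJ) algorithm for the proxy. With a better GJ algorithm for the pseudo-inverse, Sakaue and Oki (2023) proved
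$$
\mathrm{pdim}(\hat{\mathcal L}_\varepsilon)=O\big(ns(\log m+k\log(d/k)+\log(1/\varepsilon))\big).\tag{2}
$$

They attribute the remaining factor $k$ to the exponentially many starting blocks. Their own work, however, shows that exponentially many branches can be an artifact of the analysis, since it reduces $2^m$ predicates to $m$ without changing the function computed. Could the starting blocks be handled in the same way? If not, how much can be gained by changing the proxy?

### 1.1 Our Contribution

We answer both questions up to constant factors.

First, we prove that (2) is tight whenever $\log(1/\varepsilon)=O(k\log(d/k))$ (Theorem 2 and Corollary 1). The lower bound holds for every sparsity pattern that admits a sketch of full row rank. It also extends to every subfamily of starting blocks, so the number of blocks matters and their structure does not. The proxy reveals only the best objective value, and not which block attains it. We overcome this by building a subset-product problem into the objective and reading parities of its solution. We also show that the $m$ predicates in the pseudo-inverse algorithm of Sakaue and Oki are exactly optimal.

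Second, we determine the least value of $\log(p\Delta)$ over all $\varepsilon$-accurate proxies (Theorem 3). The lower bound shows that a polynomial which approximately separates a level set of the loss must be small on exponentially many conjugates of that level set.

These lower bounds concern the proxy class and the framework (1). They are not lower bounds on $\mathrm{fatdim}_\varepsilon(\mathcal L)$. In fact, the short constructions that match Theorem 3 show that, at moderate $\varepsilon$, the power-method proxy loses a factor $\tilde\Omega(k)$ in the *first* step of (1).

### 1.2 Related Work

The closest results are the upper bounds above and the $\Omega(ns)$ lower bound of Bartlett et al. (2022) for $\mathcal L$. They belong to the PAC approach to algorithm design of Gupta and Roughgarden (2017).

Storing many labels in one real parameter is the idea behind bit extraction (Goldberg and Jerrum, 1995; Bartlett et al., 1998), which Sakaue and Oki suggested trying for LRA. Le et al. (2026) use it for specially constructed losses defined by minimization. In our setting the loss is prescribed, and only the input matrices can be designed. Our construction is a multiplicative version of the moment-curve encodings of subset sum (Khachiyan, 1995; Erickson, 1999).

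Conjugation is a classical way to show that sums of radicals have exponential degree; see Nie et al. (2008). Alon et al. (2023) study sign patterns of such sums. Section 4 needs a quantitative form of the conjugation argument, since a proxy agrees with the loss only approximately.

## 2 BACKGROUND

Let $[n]=\{1,\dots,n\}$. We write $e_i$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, $Z^\dagger$ for the pseudo-inverse, and $\|\cdot\|$ for the spectral norm. Throughout,
$$
1\le k<m,\qquad 2m\le d\le n,\qquad 4m\le n.
$$

### 2.1 Learning Theory

A function class *$\gamma$-shatters* inputs $x_1,\dots,x_N$ if there are thresholds $t_i$ with the following property. For each $T\subseteq[N]$, some function in the class is above $t_i+\gamma$ at $x_i$ for $i\in T$, and below $t_i-\gamma$ at $x_i$ for $i\notin T$. The largest such $N$ is $\mathrm{fatdim}_\gamma$. The pseudo-dimension, $\mathrm{pdim}$, uses the conditions $>t_i$ and $\le t_i$ instead, so $\mathrm{fatdim}_\gamma\le\mathrm{pdim}$.

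A *GJ algorithm* is a computation tree that performs arithmetic on real inputs and constants, never divides by zero, and branches on signs of computed values. It is a $(\Delta,p)$-GJ algorithm if all rational functions it computes have degree at most $\Delta$ and at most $p$ distinct ones are tested. The tested functions, written in lowest terms, are its *predicates*.

**Theorem 1** (Goldberg and Jerrum, 1995; Bartlett et al., 2022, Theorem 3.3). *Consider functions $L_\rho$ with $\rho\in\mathbb R^\nu$. If for all $x$ and $t$ a $(\Delta,p)$-GJ algorithm with input $\rho$ decides whether $L_\rho(x)>t$, then the class has pseudo-dimension $O(\nu\log(2p\Delta))$.*

By induction along a path, every value computed on an input is a quotient of polynomials whose denominator is non-zero at that input. Hence the path is determined by the signs of the numerators and denominators of the predicates.

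### 2.2 Low-Rank Approximation

Inputs are matrices $A\in\mathbb R^{n\times d}$ with $\|A\|_F=1$. A *pattern* $J\subseteq[m]\times[n]$ has $s$ positions in each column, and $\mathcal S$ is the set of matrices that vanish outside $J$.

For $S\in\mathcal S$, put $B=A(SA)^\dagger(SA)$. The Sarlós–Clarkson–Woodruff algorithm returns a best rank-$k$ approximation $[B]_k$ of $B$. Since $(A-B)B^\top=0$, its loss is
$$
L(S,A)=\|A-[B]_k\|_F^2=1-(\lambda_1+\dots+\lambda_k),\tag{3}
$$
where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $BB^\top$. At most $m$ of them are non-zero. They are the eigenvalues of the *compression* $U^\top A^\top AU$, where the columns of $U$ form an orthonormal basis of the row space of $SA$. Let $\mathcal L=\{L(S,\cdot)\}_{S\in\mathcal S}$.

We call $J$ *matched* if, after permuting columns, it contains $(a,a)$ for all $a\in[m]$. Equivalently, some $S\in\mathcal S$ has rank $m$. We call it *doubly matched* if the permutation can be chosen so that $J$ also contains every $(a,m+a)$. A random pattern is doubly matched with high probability once $n$ exceeds a large constant times $m\log m$. Lower bounds for a fixed pattern also apply when the pattern is learned.

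### 2.3 The Power-Method Proxy

For a $k$-subset $T\subseteq[d]$, let $P_T\in\mathbb R^{d\times k}$ have columns $e_l$, $l\in T$. Fix a non-empty family $\mathcal F$ of $k$-subsets and an integer $q\ge0$.

The proxy forms $Z_T=(BB^\top)^qBP_T$ for each $T\in\mathcal F$. It selects the $Z=Z_T$ that minimizes $\|B-ZZ^\dagger B\|_F$ and returns $\|A-ZZ^\dagger B\|_F^2$. By orthogonality, this value is
$$
\hat L(S,A)=\Psi(B),\qquad \Psi(B):=1-\max_{T\in\mathcal F}\|Z_TZ_T^\dagger B\|_F^2.\tag{4}
$$
We denote the resulting class by $\hat{\mathcal L}_{\mathcal F,q}$. The class $\hat{\mathcal L}_\varepsilon$ in (1) uses all $k$-subsets and $q=O(\varepsilon^{-1}\log(d/\varepsilon))$. For that choice, Bartlett et al. (2022) show $|\hat L-L|\le\varepsilon$.

Appending zero rows to $B$ does not change $\Psi(B)$. Moreover, $\Psi$ is continuous at every $B$ in which any $k$ columns are independent. Indeed, $(BB^\top)^q$ is injective on the range of $B$, so every $Z_T$ then has full column rank.

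## 3 LOWER BOUND FOR THE POWER-METHOD PROXY

### 3.1 Previous Approach

Sakaue and Oki (2023, Lemma 1) compute the pseudo-inverse of a matrix with $m$ rows by an $(O(m),m)$-GJ algorithm. It finds the rank and then applies a formula of Decell (1965). For each possible rank of $SA$, this expresses the entries of $B$ and $BB^\top$ as rational functions of $S$, of degree $O(m)$ and with a common denominator.

Apply the same algorithm to each $Z_T^\top$ and compare each term of (4) with the threshold. This gives $\Delta=O(mk(q+1))$ and $p=O(mk|\mathcal F|)$, so
$$
\mathrm{pdim}(\hat{\mathcal L}_{\mathcal F,q})=O\big(ns(\log|\mathcal F|+\log m+\log(q+1))\big).\tag{5}
$$

### 3.2 Our Result

The first term of (5) is necessary for every family.

**Theorem 2.** *Let $J$ be any matched pattern, $\mathcal F$ any family of at least $16$ $k$-subsets of $[d]$, and $q\ge0$. Then*
$$
\mathrm{fatdim}_\gamma(\hat{\mathcal L}_{\mathcal F,q})\ge\frac{ns}{2}\big(\lfloor\log_4|\mathcal F|\rfloor-1\big)
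\qquad\text{for}\quad\gamma=\frac1{12(k+1)(2q+1)}.
$$

Since $\binom dk\ge(d/k)^k\ge d$, combining this with (2) gives the following.

**Corollary 1.** *If $J$ is matched, $d\ge16$, and $\log(1/\varepsilon)=O(k\log(d/k))$, then*
$$
\mathrm{pdim}(\hat{\mathcal L}_\varepsilon)=\Theta(nsk\log(d/k)).
$$

The assumption $m>k$ is essential. For $m=k$, the proxy with all starting blocks equals $1-\|B\|_F^2$ and has pseudo-dimension $O(ns\log 2k)$. A single additional row therefore brings in the entire factor $k\log(d/k)$.

We begin the proof by reserving two columns of the input. A uniformly random pair in $[d]$ avoids a given $k$-subset with probability
$$
\frac{(d-k)(d-k-1)}{d(d-1)}\ge\frac14 .
$$
After relabeling, we may thus assume that $\mathcal F_0=\{T\in\mathcal F:T\subseteq[d-2]\}$ has at least $|\mathcal F|/4$ members. Put $r=\lfloor\log_4|\mathcal F|\rfloor-1$, so that $|\mathcal F_0|\ge4^r$. For a vector $z$, write $z_T=\prod_{l\in T}z_l$.

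**Lemma 1.** *There are $\chi^1,\dots,\chi^r\in\{\pm1\}^{d-2}$ such that $T\mapsto(\chi^1_T,\dots,\chi^r_T)$ maps $\mathcal F_0$ onto $\{\pm1\}^r$.*

*Proof.* Choose all signs independently and uniformly. The images of distinct sets are uniform and pairwise independent. The number of preimages of a given vector therefore has mean $\mu\ge2^r$ and variance less than $\mu$. By Chebyshev's inequality, it is zero with probability less than $2^{-r}$. A union bound completes the proof. ∎

The next lemma makes the proxy decide a subset-product problem.

**Lemma 2.** *Let $z\in\mathbb R^{d-2}$ have distinct non-zero entries, and let $\mathcal R\subset\mathbb R$ be finite. There are a threshold $t$ and $(k+1)\times d$ matrices $M$ and $C(\rho)=C(0)+\rho e_kv^\top$ with the following properties. Write $B(\rho)=MC(\rho)^\dagger C(\rho)$.*

1. *$\|M\|_F=1$, and the rows of $M$ and of all $C(\rho)$ lie in one subspace of dimension at most $k+3$.*
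2. *For $\rho\in\mathcal R$, the matrix $C(\rho)$ has full row rank and any $k$ columns of $B(\rho)$ are independent.*
3. *For $\rho\in\mathcal R$, we have $\Psi(B(\rho))<t-\gamma$ if $\rho=z_T$ for some $T\in\mathcal F_0$. Otherwise $\Psi(B(\rho))>t+\gamma$.*

*Proof.* Let $z^j$ be the entrywise $j$th power of $z$. Let $V\in\mathbb R^{(k-1)\times(d-2)}$ have orthonormal rows with the same span as $z^1,\dots,z^{k-1}$. For a small $\eta>0$, define
$$
C(\rho)=\begin{pmatrix}
V&0&0\\
\eta\,(z^k+(-1)^k\rho\mathbf 1)^\top+\eta^2\mathbf 1^\top&1&0\\
\eta^2\mathbf 1^\top&0&1
\end{pmatrix}.
$$
As $\eta\to0$, this tends to $C_*=\mathrm{diag}(V,I_2)$, which has orthonormal rows. Set
$$
h_*=\frac{e_k-e_{k+1}}{\sqrt2},\qquad\tau=\frac1{4q+2},\qquad\kappa=k+1-\tau,\qquad
\Sigma=\Big(\frac{I_{k+1}-\tau h_*h_*^\top}{\kappa}\Big)^{1/2},
$$
and let $M=\Sigma C_*$. Property 1 is immediate, and $C(\rho)$ has full row rank for small $\eta$.

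*The hyperplane spanned by $k$ columns.* Suppose first that $T\subseteq[d-2]$. Deleting row $k$ from $C(\rho)P_T$ leaves a matrix that is row-equivalent to a Vandermonde matrix, so these $k$ columns are independent.

The polynomial $\prod_{l\in T}(X-z_l)$ is monic, has constant term $(-1)^kz_T$, and vanishes at each $z_l$ with $l\in T$. Hence there is $g_T\in\mathbb R^{k-1}$, independent of $\eta$, such that $z^k+V^\top g_T+(-1)^kz_T\mathbf 1$ vanishes on $T$. It follows that
$$
\Big(\eta g_T,\ \ 1,\ \ -1-\frac{(-1)^k(\rho-z_T)}{\eta}\Big)
$$
is orthogonal to the columns of $C(\rho)P_T$. As $\eta\to0$, the unit normal $h_T$ therefore tends, up to sign, to $h_*$ if $\rho=z_T$ and to $e_{k+1}$ otherwise.

Suppose next that $T$ contains $d-1$ or $d$. Any $k-1$ columns of $V$ are independent, so $C_*P_T$ has rank $k$. The same is true of $C(\rho)P_T$ for small $\eta$. Its unit normal $h_T$ is orthogonal to $e_k$ or to $e_{k+1}$.

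In summary, $\alpha_T=\langle h_T,h_*\rangle^2$ satisfies
$$
\alpha_T\to1\ \text{ if }T\subseteq[d-2]\text{ and }z_T=\rho,\qquad
\limsup_{\eta\to0}\alpha_T\le\tfrac12\ \text{ otherwise.}\tag{6}
$$

*The effect of the power iterations.* Abbreviate $B=B(\rho)$ and $C=C(\rho)$. We have $MC^\dagger\to\Sigma$, which is invertible, and this proves Property 2. Also $BB^\top\to\Sigma^2$, and
$$
Z_T=WCP_T,\qquad W=(BB^\top)^qMC^\dagger\to\Sigma^{2q+1}.
$$
The range of $Z_T$ is thus a hyperplane whose unit normal $u_T$ is proportional to $W^{-\top}h_T$. Consequently,
$$
1-\|Z_TZ_T^\dagger B\|_F^2=1-\|B\|_F^2+u_T^\top BB^\top u_T=\psi(\alpha_T)+o(1),
$$
where
$$
\psi(\alpha)=\frac1\kappa\left(1-\frac{\tau\alpha}{\alpha+(1-\alpha)(1-\tau)^{2q+1}}\right).
$$
The function $\psi$ is continuous and decreasing on $[0,1]$, with $\psi(1)=(1-\tau)/\kappa$. Bernoulli's inequality gives $(1-\tau)^{2q+1}\ge1/2$, so $\psi(1/2)\ge(1-2\tau/3)/\kappa$. Therefore
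$$
\psi(1/2)-\psi(1)\ge\frac{\tau}{3\kappa}>2\gamma.
$$
Let $t$ be the midpoint of $\psi(1)$ and $\psi(1/2)$. There are finitely many pairs $(\rho,T)$, so (6) gives Property 3 for sufficiently small $\eta$. ∎

It remains to feed a single entry of the sketch into $\rho$, without interference from the other entries of its column.

*Proof of Theorem 2.* We use sketches $S=[\,I_m\ \ X\ \ 0\,]$, where the zero block has $k+1$ columns. Call the positions of $J$ in the middle block *free*. There are $(n-m-k-1)s\ge ns/2$ of them.

Let $\pi\in\mathbb R^{d-2}$ list distinct primes, and restrict the free entries to $\mathcal R=\{\pi_T:T\in\mathcal F_0\}$. This leaves finitely many sketches. We construct one input for each free position $(a,b)$ and each $i\in[r]$.

Apply Lemma 2 with $z_l=\chi^i_l\pi_l$, and write the $k$th row of $C(\rho)$ as $(u+\rho v)^\top$. Since $d\ge m+2$, we can choose $m-k-1$ orthonormal vectors orthogonal to the subspace in Property 1. Together with the $k$ constant rows of $C(\rho)$, these make $m-1$ vectors. Index them as $w_{a'}$ for $a'\in[m]\setminus\{a\}$.

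For $\delta>0$, define $A_\delta\in\mathbb R^{n\times d}$ as follows:

- its last $k+1$ rows form $M$;
- row $a$ is $\delta^2u^\top$, and row $b$ is $\delta^2v^\top$;
- row $a'$ is $\delta w_{a'}^\top$ for $a'\in[m]\setminus\{a\}$;
- all other rows are zero.

Up to non-zero scalars, the rows of $SA_\delta$ are $u+S_{ab}v$ and the vectors $w_{a'}+\delta S_{a'b}v$. Their limits as $\delta\to0$ are independent. The projection onto their span therefore tends to $C(S_{ab})^\dagger C(S_{ab})$ plus the projection onto the $m-k-1$ added vectors. Since $M$ annihilates the added vectors,
$$
A_\delta(SA_\delta)^\dagger(SA_\delta)\to\begin{pmatrix}0\\B(S_{ab})\end{pmatrix},\qquad\|A_\delta\|_F\to1.
$$
By Property 2, $\Psi$ is continuous at this limit. Fix a sufficiently small $\delta$ and put $A_{a,b,i}=A_\delta/\|A_\delta\|_F$. For each of our sketches, $\hat L(S,A_{a,b,i})$ then obeys the inequalities of Property 3 with $\rho=S_{ab}$.

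Suppose $S_{ab}=\pi_T$. By unique factorization, $z_{T'}=S_{ab}$ holds exactly when $T'=T$ and $\chi^i_T=1$. Hence
$$
\hat L(S,A_{a,b,i})<t-\gamma\ \text{ if }\chi^i_T=1,\qquad
\hat L(S,A_{a,b,i})>t+\gamma\ \text{ if }\chi^i_T=-1.
$$
By Lemma 1, the choice of $S_{ab}$ realizes any labeling of $A_{a,b,1},\dots,A_{a,b,r}$, whatever values in $\mathcal R$ the other free entries take. The whole collection is therefore $\gamma$-shattered. ∎

### 3.3 Optimality of the Pseudo-Inverse Algorithm

The subroutine behind (2) cannot be improved either.

**Proposition 1.** *Every GJ algorithm that computes $Z^\dagger$, or $Z^\dagger Z$, for all $Z\in\mathbb R^{m\times d}$ has at least $m$ predicates, regardless of its degree.*

*Proof.* Let $\mathcal V_j$ be the set of matrices of rank at most $j$, and fix $j\in[m]$. Since $\mathcal V_{j-1}$ is the image of a polynomial map, we can choose $Z\in\mathcal V_{j-1}$ at which the numerator of a predicate vanishes only if it vanishes on all of $\mathcal V_{j-1}$.

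Suppose that every numerator vanishing on $\mathcal V_{j-1}$ also vanishes on $\mathcal V_j$. Then all matrices of $\mathcal V_j$ near $Z$ follow the same path as $Z$. The output, restricted to $\mathcal V_j$, is thus continuous at $Z$. This is impossible, because $\mathrm{tr}(Z^\dagger Z)=\mathrm{rank}(Z)$ and $Z$ is a limit of matrices of rank $j$.

So some numerator vanishes on $\mathcal V_{j-1}$ but not on $\mathcal V_j$. As the sets $\mathcal V_j$ are nested, these numerators are distinct for distinct $j$. ∎

## 4 LOWER BOUND FOR ARBITRARY PROXIES

We now allow any replacement for the power method.

**Definition 1.** An *$\varepsilon$-proxy* is any function $\tilde L$ with $|\tilde L(S,A)-L(S,A)|\le\varepsilon$ for all $S$ and $A$. Its *cost* is the least value of $2p\Delta$ such that, for all $A$ and $t$, a $(\Delta,p)$-GJ algorithm with input $S\in\mathcal S$ decides whether $\tilde L(S,A)>t$. Let $D(\varepsilon)$ be the least cost of an $\varepsilon$-proxy.

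A set that is $\varepsilon$-shattered by $\mathcal L$ is pseudo-shattered by every $\varepsilon$-proxy class. Thus $O(ns\log D(\varepsilon))$ is the best bound obtainable from (1). The case $\varepsilon=0$ corresponds to analyzing $L$ directly.

**Theorem 3.** *Let $J$ be doubly matched, $m\ge2k$, and $0\le\varepsilon\le1/(4m^2)$. Then, with absolute implied constants,*
$$
\log D(\varepsilon)=\Theta\big(\min\{k\log(m/k),\ \log m+\log\log(1/\varepsilon)\}\big).
$$
*For $\varepsilon=0$, the second term is read as $+\infty$.*

### 4.1 Separating Polynomials

**Lemma 3.** *Fix $A$, $t$, and an affine map $x\mapsto S(x)$ into $\mathcal S$. There is a non-zero polynomial $Q(x)$ of degree at most $D(\varepsilon)$ with the following property. If a connected set contains a point where $L(S(x),A)<t-\varepsilon$ and a point where $L(S(x),A)>t+\varepsilon$, then it contains a zero of $Q$.*

*Proof.* Take the GJ algorithm for $(A,t)$ of a cheapest proxy. Substitute $S(x)$ into the numerators and denominators of its predicates. Let $Q$ be the product of those that do not become identically zero. On a connected set without zeros of $Q$, all these signs are constant, and so is the answer. The two given points require different answers. ∎

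**Lemma 4.** *Under the assumptions of Theorem 3, $D(\varepsilon)\ge m$.*

*Proof.* Let $S(x)=[\,\mathrm{diag}(x)\ \ 0\,]$ for $x\in\mathbb R^m$, and let
$$
A=\frac1{\sqrt{m+1}}\begin{pmatrix}I_m\\\mathbf 1^\top/\sqrt m\end{pmatrix},
$$
padded with zeros. If $x$ has $j\ge k$ non-zero entries, (3) gives $L=1-(k+j/m)/(m+1)$.

The values for $j=m-1$ and $j=m$ differ by $1/(m(m+1))>2\varepsilon$. Let $t$ be their midpoint. Every ball around a point with exactly one zero coordinate then contains a zero of $Q$. By continuity, $Q$ vanishes on all $m$ coordinate hyperplanes, so $x_1\cdots x_m$ divides $Q$. ∎

### 4.2 Dependence on the Rank and the Accuracy

**Lemma 5.** *Under the assumptions of Theorem 3, let $\ell=\lfloor m/k\rfloor$. For an absolute constant $c>0$,*
$$
D(\varepsilon)\ge\min\Big\{\ell^{k-1},\ \frac{c\log(1/\varepsilon)}{m\log m}\Big\}.
$$

*Proof.* If $k=1$ or $\varepsilon>(4m)^{-3}$, the claim follows from Lemma 4 for small $c$. The case $\varepsilon=0$ follows from the others by monotonicity. So assume $k\ge2$, $0<\varepsilon\le(4m)^{-3}$, and $D:=D(\varepsilon)<\ell^{k-1}$. We show that $\log(1/\varepsilon)=O(Dm\log m)$.

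*Step 1: a function with many separated conjugates.* For $z\in[0,1]$, let
$$
N(z)=\begin{pmatrix}z&\mathbf 1^\top\\\mathbf 1&-\mathrm{diag}(1,\dots,\ell-1)\end{pmatrix},
\qquad\phi(\mu)=\mu-\sum_{i=1}^{\ell-1}\frac1{\mu+i}.
$$
The poles of $\phi$ divide the line into $\ell$ intervals, and on each of them $\phi$ increases from $-\infty$ to $\infty$. By the Schur complement formula, the $\ell$ solutions $\mu_1(z)>\dots>\mu_\ell(z)$ of $\phi(\mu)=z$ are the eigenvalues of $N(z)$. We record three facts.

- All solutions lie in $[-2\ell,2\ell]$, since $\|N(z)\|\le2\ell$. Exactly one, $\mu_1(z)$, is positive, since $\phi(0)<0$.
- Every solution is at distance at least $1/(4\ell)$ from every pole. Indeed, if $|\mu+i|\le1/2$, the equation gives $|\mu+i|^{-1}\le2\ell+1+2(\ell-2)\le4\ell$. Distinct solutions are separated by a pole, so they differ by at least $1/(2\ell)$.
- The interval $\Lambda=\mu_1([0,1])$ has length at least $1/3$, since $\phi'<3$ on $[0,\infty)$.

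Let $w_j=(32\ell^2)^{-j}$. For $x\in[0,1]^{k-1}$ and $\sigma\in[\ell]^{k-1}$, put
$$
f_\sigma(x)=\sum_{j=1}^{k-1}w_j\mu_{\sigma_j}(x_j),\qquad f=f_{(1,\dots,1)}.
$$
These values lie in $[-1/2,1/2]$. If $\sigma$ and $\sigma'$ first differ at index $j$, then
$$
|f_\sigma(x)-f_{\sigma'}(x)|\ge\frac{w_j}{2\ell}-4\ell\sum_{j'>j}w_{j'}\ge\frac{w_j}{4\ell}\ge(32\ell^2)^{-k}.\tag{7}
$$

*Step 2: realizing $f$ in the loss.* On $\mathcal B=[0,1]^{k-1}\times[-1,1]$, consider the $m\times m$ block diagonal matrix
$$
H(x,y)=\mathrm{diag}\big(w_1N(x_1),\dots,w_{k-1}N(x_{k-1}),\ 2-y,\ 0,\dots,0\big).
$$
It has exactly $k$ positive eigenvalues, whose sum is $2+f(x)-y$. Write $H=H_0+\mathrm{diag}(\xi)$, where $H_0=H(0,0)$ and $\xi$ is linear in $(x,y)$. We have $\|H_0\|\le2$, and $|\xi_a|\le1$ on $\mathcal B$.

Let $\delta=\varepsilon^{1/3}\le1/(4m)$, and define
$$
G=I_{2m}+\begin{pmatrix}\delta H_0&I_m/2\\I_m/2&0\end{pmatrix},\qquad
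A_1=\tfrac12\,\mathrm{diag}(I_m,\delta I_m).
$$
Then $A_1^2\preceq I_{2m}/4\preceq G\preceq2I_{2m}$, and $g:=\mathrm{tr}\,G\le4m$. Take
$$
A=\frac1{\sqrt g}\begin{pmatrix}A_1\\(G-A_1^2)^{1/2}\end{pmatrix},\qquad
S(x,y)=[\,I_m\ \ \mathrm{diag}(\xi)\ \ 0\,],
$$
with $A$ padded with zeros. Apart from padding, $A^\top A=G/g$, so $\|A\|_F=1$.

The row space of $SA$ has the orthogonal basis $e_a+\delta\xi_ae_{m+a}$, $a\in[m]$. The compression of $G$ to this space is
$$
I_m+\delta EHE,\qquad E=\mathrm{diag}\big((1+\delta^2\xi_a^2)^{-1/2}\big).
$$
Since $\|E-I_m\|\le\delta^2/2$ and $\|H\|\le3$, we have $\|EHE-H\|\le3\delta^2$. Set $t=1-(k+2\delta)/g$. By (3) and Weyl's inequality,
$$
\Big|\frac g\delta\big(L(S(x,y),A)-t\big)-\big(y-f(x)\big)\Big|\le3k\delta^2\qquad\text{on }\mathcal B.
$$

Put $\beta=8m\delta^2\le1/2$. As $\beta>3k\delta^2+g\varepsilon/\delta$, the loss is above $t+\varepsilon$ at $y=f(x)+\beta$ and below $t-\varepsilon$ at $y=f(x)-\beta$.

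Let $Q(x,y)$ be given by Lemma 3, scaled so that $\max_{\mathcal B}|Q|=1$. For each $x\in[0,1]^{k-1}$, the polynomial $Q(x,\cdot)$ has a zero within $\beta$ of $f(x)$. Markov's inequality for polynomials gives $|\partial_yQ|\le D^2$ on $\mathcal B$. Hence
$$
|Q(x,f(x))|\le D^2\beta.\tag{8}
$$

*Step 3: passing to the conjugates.* Let $\omega(\mu)=\prod_{i=1}^{\ell-1}(\mu+i)$, and define
$$
R(\theta)=Q\Big(\phi(\theta_1),\dots,\phi(\theta_{k-1}),\ \sum_jw_j\theta_j\Big)\prod_{j=1}^{k-1}\omega(\theta_j)^D .
$$
This is a polynomial of degree at most $\ell D$ in each variable. By Step 1,
$$
(4\ell)^{-\ell}\le|\omega(\mu_i(z))|\le(4\ell)^\ell\qquad(i\in[\ell],\ z\in[0,1]).\tag{9}
$$
Since $(k-1)\ell\le m$, inequalities (8) and (9) give $|R|\le D^2\beta(4\ell)^{mD}$ on $\Lambda^{k-1}$.

We use Chebyshev's growth bound: a polynomial of degree at most $j$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2u)^j$ on $[-u,u]$ for $u\ge1$. The affine map taking $\Lambda$ to $[-1,1]$ sends $[-2\ell,2\ell]$ into $[-24\ell,24\ell]$. Applying the bound to one variable at a time gives
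$$
|R|\le D^2\beta(4\ell)^{mD}(48\ell)^{mD}\qquad\text{on }[-2\ell,2\ell]^{k-1}.
$$
Now substitute $\theta_j=\mu_{\sigma_j}(x_j)$ and use the lower bound in (9). For every $x\in[0,1]^{k-1}$ and every $\sigma$,
$$
|Q(x,f_\sigma(x))|\le D^2\beta(768\ell^3)^{mD}.\tag{10}
$$

*Step 4: interpolation.* Because $D<\ell^{k-1}$, we can interpolate $Q(x,\cdot)$ at $D+1$ of the points $f_\sigma(x)$. By (7), each Lagrange basis polynomial is bounded by $(2(32\ell^2)^k)^D$ on $[-1,1]$. Together with (10), this yields
$$
1=\max_{\mathcal B}|Q|\le(D+1)\big(2(32\ell^2)^k\big)^DD^2\beta(768\ell^3)^{mD}\le\varepsilon^{2/3}m^{O(mD)}.
$$
Taking logarithms proves the lemma. ∎

### 4.3 Matching Proxies

The following constructions show that the lower bounds are sharp. They apply to every pattern.

**Lemma 6.** *We have $D(0)=O\big(m^2\binom mk^2\big)$, and $D(\varepsilon)=O(m^5\log^2(m/\varepsilon))$ for $0<\varepsilon<1$.*

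*Proof.* A symmetric polynomial of degree $j$ in $\lambda_1,\dots,\lambda_m$ is a polynomial of weighted degree at most $j$ in the traces of the powers of $BB^\top$. By Section 3.1, an $(O(mj),O(mp'))$-GJ algorithm can therefore test the signs of $p'$ such polynomials.

We also use the fact that finitely many real numbers are all positive (respectively, non-negative) exactly when all their elementary symmetric polynomials are.

By (3), $L>t$ holds exactly when $1-t-\sum_{i\in T}\lambda_i>0$ for every $k$-subset $T\subseteq[m]$. The elementary symmetric polynomials of these $\binom mk$ numbers are symmetric in $\lambda$ and have degree at most $\binom mk$. This proves the first bound.

For the second, use the standard identity (cf. Ogryczak and Tamir, 2003)
$$
\lambda_1+\dots+\lambda_k=\min_{j\in[m]}\Big(k\lambda_j+\sum_{i=1}^m\max\{\lambda_i-\lambda_j,0\}\Big).
$$
Newman (1964) proved that rational functions of degree $j\ge5$ approximate $|x|$ on $[-1,1]$ within $3\exp(-\sqrt j)$. Hence $\max\{x,0\}$ is within $\varepsilon/m$ of a quotient $P_1/P_0$ of degree $O(\log^2(m/\varepsilon))$, with $P_0>0$ on $[-1,1]$.

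Substitute this quotient into the identity, and call the resulting $m$ expressions $g_1,\dots,g_m$. Then $\tilde L=1-\min_jg_j$ is an $\varepsilon$-proxy. Moreover, $\tilde L\le t$ holds exactly when
$$
(g_j+t-1)\prod_{i=1}^mP_0(\lambda_i-\lambda_j)\ge0\qquad\text{for all }j\in[m].
$$
Permuting the $\lambda_i$ permutes these $m$ polynomials. Their elementary symmetric polynomials are thus symmetric in $\lambda$, of degree $O(m^2\log^2(m/\varepsilon))$. This proves the second bound. ∎

*Proof of Theorem 3.* Since $m\ge2k$, we have $m\le\binom mk\le(m/k)^{3k}$. The upper bound follows from Lemma 6 and $D(\varepsilon)\le D(0)$.

For the lower bound, multiply the inequality of Lemma 5 by the cube of that in Lemma 4:
$$
D(\varepsilon)^4\ge\min\{\ell^k,\ c\,m\log(1/\varepsilon)\}.
$$
We have $\ell\ge\sqrt{m/k}$, and $D(\varepsilon)\ge2$ lets us absorb the constant $c$. Taking logarithms completes the proof. ∎

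## 5 CONCLUSION AND DISCUSSION

The bound of Sakaue and Oki gives the true order of the pseudo-dimension of the power-method proxy whenever $\log(1/\varepsilon)=O(k\log(d/k))$. No better GJ algorithm, and no other argument about that class, can remove the factor $k\log(d/k)$. Changing the proxy can replace this factor by $\min\{k\log(m/k),\log m+\log\log(1/\varepsilon)\}$, and Theorem 3 shows that the framework can go no further.

The results also locate the scale at which the power-method proxy becomes complex. Lemma 6 gives
$$
\mathrm{fatdim}_{2\varepsilon}(\hat{\mathcal L}_\varepsilon)\le\mathrm{fatdim}_\varepsilon(\mathcal L)=O\big(ns(\log m+\log\log(1/\varepsilon))\big)
$$
for small $\varepsilon$. In contrast, Theorem 2 gives dimension $\Omega(nsk\log(d/k))$ at scale $\Omega(\varepsilon/(k\log(d/\varepsilon)))$. The extra dimension comes from the approximation error of the proxy.

We have not determined the pseudo-dimension of $\mathcal L$ itself. For $m\ge2k$, Lemma 6 bounds it by $O(nsk\log(m/k))$, and any better bound must go beyond a direct application of Theorem 1. Binyamini et al. (2026) recently bounded the number of real zeros of a univariate sum of radicals by a polynomial in the number of terms, although its algebraic degree can be exponential. A multivariate analogue for sums of eigenvalues could lead to such an improvement.
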